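# The exact makespan–memory trade-off for weighted task trees, and tight orders of growth for unit weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study in-trees of $n$ tasks on $p\ge2$ identical processors with a shared memory. Marchal, Sinnen and Vivien showed that the optimal makespan and the optimal peak memory cannot both be approximated within constant factors. We determine which factors are possible. With arbitrary weights, a makespan ratio $\alpha\ge1$ and a memory ratio $\beta\ge1$ can be guaranteed together if and only if
$$\alpha\ \ge\ 1+\frac{p-1}{\min(p,\lfloor\beta\rfloor)},$$
and a polynomial-time algorithm attains every such pair.

For unit weights, fixed $p$ and fixed $\alpha<2-1/p$, some binary trees need memory $\Omega(n)$ although their optimal memory is 3. For unit weights and fixed $\alpha\ge2$, the worst memory ratio over all $p$ is $\Theta(n/\log^2n)$. Finally, the best product $\alpha\beta$ for unit weights lies between $2p/3$ and $(3/4+o(1))p$. The previous lower bound was of order $p/\log p$.

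**Keywords:** scheduling, task trees, peak memory, simultaneous approximation, pebble game.

## 1 Introduction

Many computations, from arithmetic expressions to sparse matrix factorizations, form a tree in which each task combines the results of its children. A result occupies memory until it has been consumed. Working on several branches at once shortens the execution, but more results must then be stored together. How much memory does a given guarantee on the makespan cost?

Marchal, Sinnen and Vivien [12, Theorem 2] proved that no algorithm has constant approximation ratios for both objectives. Their proof lets the number $p$ of processors grow. With Eyraud-Dubois, they later gave lower bounds for fixed $p$ [5]. None of those bounds excludes a schedule with optimal makespan and $p$ times the optimal memory.

We show that no bounded memory ratio is possible for any makespan ratio below $2-1/p$, the guarantee of list scheduling. We also determine the rest of the trade-off. Write $\alpha$ for the makespan ratio, $\beta$ for the memory ratio and $n$ for the number of tasks. Our contributions are the following.

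- For weighted trees and each $p\ge2$, the pair $(\alpha,\beta)$ can be guaranteed exactly when $\alpha\ge1+(p-1)/\min(p,\lfloor\beta\rfloor)$ (Theorem 4).
- For unit weights, fixed $p\ge 2$ and fixed $\alpha<2-1/p$, the memory ratio can be forced to be $\Omega(n)$ (Theorem 2). This order is the largest possible, since there are only $n$ files.
- For unit weights and fixed $\alpha\ge2$, the worst memory ratio over all $p$ is $\Theta(n/\log^2n)$ (Theorems 2 and 5).
- For unit weights, the best product $\alpha\beta$ is between $2p/3$ and $(3/4+o(1))p$. It is $(2/3+o(1))p$ if trees with optimal memory exactly 4 are excluded (Theorems 1 and 6).

Section 2 discusses earlier work and Section 3 defines the model. Section 4 proves the lower bounds, which hold regardless of the running time of the scheduler. Section 5 constructs the schedules.

## 2 Background and Related Work

### 2.1 Sequential traversals

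For unit weights, memory minimization on one processor goes back to Sethi and Ullman [13], and a postorder is optimal. For arbitrary weights, an optimal traversal can be computed in time $O(n^2)$ [11, 8], but the best postorder can be arbitrarily worse than the optimum [8].

### 2.2 Simultaneous approximation

The strongest earlier lower bounds that we know are those of Eyraud-Dubois, Marchal, Sinnen and Vivien [5]. The table compares them with ours.

| Setting | Bound in [5] | This paper |
|---|---|---|
| Arbitrary weights | $\alpha\beta\ge p$ (Lemma 2) | exact set of achievable pairs |
| Unit weights | $\alpha\beta\ge 2p/(\lceil\log_2p\rceil+2)$ (Theorem 3) | $\alpha\beta>2p/3$ |
| Small makespan ratio | $\alpha=1$ forces $\beta\ge p-1$ (Theorem 4) | $\alpha<2-1/p$ forces $\beta=\Omega(n)$ |

They raise the question of whether the second bound is tight. Our results show that it is too small by a factor $\Theta(\log p)$. Heuristics that respect a given memory limit are studied in [5, 1] and, for general graphs, in [9].

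### 2.3 Space-efficient parallel execution

Burton [4], Blumofe and Leiserson [3], and Simpson and Burton [14] bound the memory of parallel executions by $p$ times that of depth-first sequential executions. Our first algorithm uses the same idea of local work with stealing. When a postorder is optimal, its guarantee is essentially theirs. What we add is a comparison with an arbitrary traversal, which weighted trees require.

Blelloch, Gibbons and Matias [2] obtain an additive memory overhead proportional to $p$ times the depth. Our schedules for unit weights use random initial delays, a technique of Leighton, Maggs and Rao [10].

## 3 Model and objectives

### 3.1 Application model

We use the model of [12]. Each node $v$ of an in-tree has a processing time $w_v>0$, an execution file of size $e_v\ge0$, and an output file of size $f_v\ge0$. It runs without preemption after all its children have completed. Its execution file is in memory while it runs. Its output is in memory from its start until its parent completes, or until it completes itself if it is the root.

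A *unit tree* has $w_v=f_v=1$ and $e_v=0$ for all $v$. This is the Pebble Game model of [12]. The *height* $h$ is the number of nodes on a longest leaf-to-root path. A tree is *binary* if each node has at most two children.

### 3.2 Platform model and objectives

There are $p$ identical processors and one memory. Let $C^*$ be the minimum makespan and $M^*$ the minimum peak memory, each optimized separately. If $W$ is the total processing time and $H$ the largest processing time of a leaf-to-root path, then $C^*\ge\max(W/p,H)$.

The value $M^*$ is attained on one processor. Indeed, run the tasks of any schedule one by one in order of starting time. Every file present while $v$ runs was also present when $v$ started in the original schedule.

**Definition 1.** A pair of reals $\alpha,\beta\ge1$ is *achievable* on $p$ processors for a class of trees if every tree in the class has a schedule with makespan at most $\alpha C^*$ and peak memory at most $\beta M^*$.

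## 4 Lower bounds

### 4.1 A fixed number of processors

**Theorem 1.** *Let $p\ge2$.*

*(a) If $(\alpha,\beta)$ is achievable for weighted binary trees, then $\alpha\ge1+(p-1)/\min(p,\lfloor\beta\rfloor)$.*

*(b) If $(\alpha,\beta)$ is achievable for binary unit trees, then $\alpha\ge1+(p-1)/\min(p,\lfloor(3\beta-1)/2\rfloor)$, and $\alpha\beta>2p/3$.*

Combs with long chains are used in [12] against particular heuristics, and in [5, Theorem 4] against makespan-optimal schedules. We use a single comb that makes every schedule with bounded memory postpone almost all of the parallel work.

*Proof.*

**The tree.** Fix integers $m\ge1$, $\ell\ge2$ and $R\ge0$, and put $K=(p-1)m$. The *spine* is a path $a_1,\dots,a_K$, where $a_{i+1}$ is the parent of $a_i$ and $a_K$ is the root. A *side chain* of $\ell$ nodes hangs from each $a_i$. In addition, a *main chain* of $m\ell$ nodes hangs from $a_1$. Every node has $w_v=f_v=1$ and $e_v=R$. The tree is binary and has $m(p\ell+p-1)$ nodes.

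**Optimal execution time.** One processor can run the main chain while each of the others runs $m$ side chains. The spine follows, so $C^*\le m(\ell+p-1)$.

**Optimal peak memory.** A spine node needs memory $R+3$. This amount suffices: run the main chain, and then each side chain followed by its spine node. Thus $M^*=R+3$.

**Lower bound on the makespan.** Consider a schedule with makespan $C$ and peak memory at most $M$. Let $t_0\ge m\ell$ be the starting time of $a_1$.

A side chain started before $t_0$ has a file in memory at $t_0$, namely the output of its highest node started before $t_0$. Hence at least $K-M$ side chains start at time $t_0$ or later.

From $t_0$ until the end, the output of some spine node is in memory. A running non-leaf node of a side chain occupies $R+2$ further units, and simultaneous tasks use disjoint files. So the number of such nodes running at any time from $t_0$ on is at most
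$$k=\min\left(p,\left\lfloor\frac{M-1}{R+2}\right\rfloor\right).$$
Here $k\ge1$ because $M\ge R+3$. It follows that $C\ge m\ell+(K-M)(\ell-1)/k$. Whenever $M\le K$, we get
$$\frac C{C^*}\ \ge\ \frac{\ell+(p-1-M/m)(\ell-1)/k}{\ell+p-1}.\tag{1}$$

**Choice of parameters.** Set $M=\beta(R+3)$. Letting $m\to\infty$ and then $\ell\to\infty$ in (1) gives $\alpha\ge1+(p-1)/k$, with
$$k=\min\left(p,\left\lfloor\beta+\frac{\beta-1}{R+2}\right\rfloor\right).$$
A sufficiently large $R$ gives (a), and $R=0$ gives the first claim of (b). For $R=0$ we also have $\alpha\ge p/k$ and $\beta\ge(2k+1)/3$, so $\alpha\beta>2p/3$. ∎

### 4.2 Dependence on the size of the tree

**Theorem 2.** *For all sufficiently large $n$, there are binary unit trees with at most $n$ nodes that have the following properties.*

*(a) For fixed $p\ge2$ and fixed $1\le\alpha<2-1/p$: $M^*=3$, and every schedule with makespan at most $\alpha C^*$ has peak memory $\Omega(n)$.*

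*(b) For fixed $\alpha\ge1$ and $p=n$: every schedule with makespan at most $\alpha C^*$ has peak memory $\Omega(n/\log^2n)\cdot M^*$.*

*Proof.* (a) Since $\alpha<2-1/p$, we can fix $\eta\in(0,1)$ and $\ell\ge2$ such that
$$\frac{\ell+(p-1-\eta)(\ell-1)/p}{\ell+p-1}>\alpha.$$
Take the tree of Theorem 1 with $R=0$ and $m=\lfloor n/(p\ell+p-1)\rfloor$. By (1) and $k\le p$, a schedule with peak memory at most $\eta m$ has makespan greater than $\alpha C^*$.

(b) Take the complete binary tree of height $h=\lfloor\log_2(n+1)\rfloor$. It has $N\ge n/2$ nodes and $C^*=h$, and a postorder shows $M^*\le h+1$.

We use the averaging argument of [5, Lemma 1]. A node with $d$ children occupies $d+1$ units for one unit of time, so the integral of the memory over time is at least $2N-1$. With makespan at most $\alpha h$, the memory ratio is therefore at least $(2N-1)/(\alpha h(h+1))$. ∎

## 5 Algorithms

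Reversing time preserves makespan and peak memory [8, 12]. **Throughout this section, schedules are described in reversed time**, so the root runs first.

A task is *ready* once its parent has completed, and it is *waiting* while it is ready but not started. A waiting task $v$ occupies $f_v$. A running task $v$ occupies $e_v+f_v$ plus the sum of $f_c$ over its children $c$. Nothing else is in memory.

### 5.1 Algorithm ParLocalOrder

The algorithm receives an integer $1\le q\le p$ and a sequential traversal, viewed as a total order $\prec$ in which parents precede children. It uses $q$ processors. Each has a *bag* of waiting tasks, initially empty.

> **ParLocalOrder$(T,q,\prec)$.** Start the root on one processor. Whenever tasks complete, do the following.
>
> 1. Each processor that has just completed a task adds the children of that task to its bag. If its bag is nonempty, it removes the $\prec$-first task and starts it.
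> 2. While some processor is idle and some bag is nonempty, an idle processor removes one task from a nonempty bag and starts it.

**Theorem 3.** *For any weighted tree and any traversal $\prec$ with peak memory $M_{\rm seq}$, ParLocalOrder has peak memory at most $qM_{\rm seq}$. Its makespan is at most*
$$\frac Wq+\left(1-\frac1q\right)H\ \le\ \left(1+\frac{p-1}q\right)C^*.$$

*Proof.*

**Memory.** The tasks that wait while $v$ runs in the sequential traversal form the set
$$Q(v)=\{u:\ \mathit{parent}(u)\prec v\prec u\}.$$
We claim that an idle processor has an empty bag, and that the bag of a processor running $v$ is contained in $Q(v)$. This is true initially.

Suppose that a processor completes $v$ and adds the children of $v$ to its bag. Every $u$ in the bag now satisfies $\mathit{parent}(u)\preceq v\prec u$. If the processor starts the first of these tasks, say $v'$, then every remaining $u$ satisfies
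$$\mathit{parent}(u)\preceq v\prec v'\prec u,$$
so $u\in Q(v')$. In step 2, one bag shrinks and a processor with an empty bag starts a task. Both steps thus preserve the claim.

Consequently, the running task and the bag of each processor occupy at most $M_{\rm seq}$ together. Every waiting task is in a bag, so the total is at most $qM_{\rm seq}$.

**Makespan.** None of the $q$ processors is idle while a task waits, so Graham's argument [6] applies. Consider the path from the root to a task that finishes last. Whenever no task of this path is running, one of them is waiting, and all $q$ processors are busy. The total idle time is therefore at most $(q-1)H$, which gives the first bound. The second follows from $W\le pC^*$ and $H\le C^*$. ∎

**Complexity.** With heaps for the bags and the completion times, the algorithm takes time $O(n\log n)$. An optimal order $\prec$ takes time $O(n^2)$ to compute [11, 8].

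Choosing this order and $q=\min(p,\lfloor\beta\rfloor)$ matches Theorem 1(a). This proves our main result.

**Theorem 4.** *Let $p\ge2$ and $\alpha,\beta\ge1$. The pair $(\alpha,\beta)$ is achievable on $p$ processors for weighted in-trees if and only if*
$$\alpha\ \ge\ 1+\frac{p-1}{\min(p,\lfloor\beta\rfloor)}.$$
*In that case, a suitable schedule can be computed in time $O(n^2)$.*

By Theorems 1(b) and 3, the best makespan ratio for unit trees is also exactly $2-1/p$ for every $\beta\ge p$.

### 5.2 Unit trees: the memory ratio as a function of $n$

From now on, trees are unit trees and schedules proceed in steps $0,1,2,\dots$. Let $s(v)$ be the optimal peak memory of the subtree rooted at $v$. Number the children $c_1,\dots,c_d$ of $v$ so that $s(c_1)\ge\dots\ge s(c_d)$.

The *canonical traversal* keeps the ready tasks on a stack. It pops and runs the top task, and then pushes its children in the order $c_1,\dots,c_d$. Part (a) of the next lemma is the classical argument of [13].

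**Lemma 1.** *Consider a unit tree with root $r$, height $h$, $n$ nodes and $S=s(r)$.*

*(a) If $v$ has $d$ children, then $s(v)\ge d+1$ and $s(v)\ge s(c_i)+i-1$ for all $i$.*

*(b) When $v$ is on top of the stack, at most $S-s(v)$ other nodes are on it. In particular, the canonical traversal uses memory at most $S$.*

*(c) $Sh\ge(\ln n)^2/4$.*

*Proof.* (a) Running $v$ takes $d+1$ units. In a sequential traversal, each of the subtrees at $c_1,\dots,c_i$ has a step in which one of its tasks runs and it occupies at least $s(c_i)$ units. At the earliest of these steps, the other $i-1$ subtrees are unfinished, and each contains a waiting task.

(b) When $c_i$ reaches the top, the nodes below it are $c_1,\dots,c_{i-1}$ and those that were below its parent. The bound follows from (a) by induction. Running $v$ adds $d+1\le s(v)$ units.

(c) A node at depth $j$ is identified by the $j$ numbers $i-1$ along its path from the root. By (a), they sum to at most $S-1$. Hence
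$$n\le\sum_{j=0}^{h-1}\binom{S-1+j}{j}\le\binom{S+h}{h}=\sum_{i\ge0}\binom Si\binom hi\le\sum_{i\ge0}\frac{(Sh)^i}{(i!)^2}\le e^{2\sqrt{Sh}}.\qquad∎$$

For $\theta>0$, the *$\theta$-skeleton* consists of the nodes whose subtrees have more than $\theta$ nodes. Its lowest nodes have disjoint subtrees, so it has at most $hn/\theta$ nodes. Removing it leaves subtrees with at most $\theta$ nodes each, which we call *pieces*.

**Theorem 5.** *For every $p$, every unit tree with $n\ge2$ nodes has a schedule with makespan at most $2C^*$ and peak memory $O(n/\log^2n)\cdot M^*$. The implied constant is absolute.*

*Proof.* We may assume that $n$ is large. Put $S=M^*$, $\Lambda=(\ln n)^2$ and $C=\max(h,\lceil n/p\rceil)\le C^*$.

If $S\ge\Lambda$, any makespan-optimal schedule works, since its peak memory is at most $n$. If $C\ge\Lambda$, apply Theorem 3 with an optimal traversal and $q=\lceil n/C\rceil\le p$. The makespan is at most $n/q+h\le2C$, and the memory ratio is at most $n/\Lambda+1$. It remains to treat the case $S<\Lambda$ and $h\le C<\Lambda$.

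**The schedule.** The $\sqrt n$-skeleton has at most $h\sqrt n$ nodes. By Lemma 1(a), there are at most $Sh\sqrt n$ pieces. Give each piece an independent delay, uniform on $\{0,\dots,C\}$.

A skeleton node runs at the step equal to its depth, where the root has depth 0. Any other node runs at the step equal to its depth plus the delay of its piece. This respects precedence and takes at most $h+C\le2C$ steps.

**Processors.** The number of piece nodes in a given step has mean at most $n/(C+1)$. Its variance is at most the sum of the squared sizes of the pieces, which is at most $n^{3/2}$. By Chebyshev's inequality, it exceeds its mean by $n^{7/8}$ with probability at most $n^{-1/4}$.

Since $2Cn^{-1/4}<1$, some choice of delays avoids this event in all steps. For large $n$, each step then contains at most
$$\frac n{C+1}+n^{7/8}+h\sqrt n\ \le\ \frac nC\ \le\ p$$
tasks.

**Memory.** Only roots of pieces ever wait. A file present in step $t$ therefore belongs to a task run in step $t$ or $t+1$, or to the root of a piece. For large $n$, the peak is at most $2n/C+Sh\sqrt n\le3n/h$. By Lemma 1(c), this is at most $12nS/\Lambda$. ∎

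Theorems 2 and 5 determine the worst memory ratio, over all $p$ and all unit trees with at most $n$ nodes, for every fixed $\alpha\ge1$. It is $\Theta(n)$ when $\alpha<2$ and $\Theta(n/\log^2n)$ when $\alpha\ge2$.

### 5.3 Unit trees: the product of the two ratios

For weighted trees, the smallest achievable product $\alpha\beta$ is $p$. We now show that unit trees allow a smaller product when $p$ is large. Define $\gamma(4)=3/4$, and $\gamma(S)=2/3$ for $S\ne4$.

**Theorem 6.** *For every $\eta>0$ there are $\beta$ and $p_0$ such that, for all $p\ge p_0$, every unit tree has a schedule with peak memory at most $\beta M^*$ and makespan at most*
$$\bigl(\gamma(M^*)+\eta\bigr)\,\frac p\beta\,C^*.$$

We first schedule each piece with little waiting. A random delay then lets us bound its expected memory by a non-increasing function, and such functions can be packed greedily. The number of processors is unrestricted until the end of the proof.

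**Lemma 2.** *There is an absolute constant $P\ge1$ such that every unit tree with $N$ nodes and optimal peak memory at most $S$ has a schedule with three properties: each step runs a task, the peak memory is at most $PS$, and the waiting times of the tasks sum to at most $SN/60$.*

*Proof.* Put $b=\lfloor S/120\rfloor+1$ and $k=120^2$. The *level* of $v$ is $\lceil s(v)/b\rceil$. It is at most 120 and does not increase from parent to child. Define $P_0=0$ and $P_j=1+kP_{j-1}$.

We prove by induction on the level $j$ of the root that there is a schedule with no empty step, peak memory at most $P_jS$, and total waiting time at most $(b-1+jS/k)N$.

A *master* follows the canonical traversal with the aid of $k$ *helpers*. At the start of a step, as long as the top node has level below $j$ and a helper is free, the master pops that node and gives its subtree to the helper. The helper starts the inductive schedule at once, and is free again when that schedule ends. After these transfers, the master runs the top node if it has level $j$, and *stalls* if it has a lower level. For $j=1$, no helper is used.

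No step is empty, and by Lemma 1(b) the peak is at most $S+kP_{j-1}S$. Waiting has three sources.

- When the master runs a node, at most $b-1$ nodes wait on its stack. This follows from Lemma 1(b), because the node has the same level as the root.
- When the master stalls, at most $S$ nodes wait on its stack. All $k$ helpers run a task in such a step, so there are at most $N/k$ such steps.
- The helpers incur waiting time at most $b-1+(j-1)S/k$ per node that they process.

The sum is at most $(b-1+jS/k)N$, which completes the induction. For $j\le120$ this is at most $SN/60$, and we take $P=P_{120}$. ∎

**Lemma 3.** *Let $S\ge3$ be an integer. Consider a unit tree with $N$ nodes and optimal peak memory at most $S-1$, whose root is ready at step 0. It has a random schedule that always ends within $2N$ steps and always has peak memory at most $PS$. Moreover, the expected memory in step $t$ is at most $g(t)$, where $g$ is non-increasing and*
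$$g(0)\le S,\qquad\sum_{t\ge0}g(t)\le\gamma(S)\,SN.$$

*Proof.* For $S\in\{3,4\}$, use an optimal sequential traversal, with $g=S-1$ on the first $N$ steps and $g=0$ afterwards.

Let $S\ge5$. Take the schedule of Lemma 2, with length $L\le N$ and memory $\mu(t)$ in step $t$. Put $\tau=L/N$. Running tasks contribute $2N-1$ to $\sum_t\mu(t)$, and waiting tasks contribute at most $SN/60$.

In every step but the last we have $\mu(t)\ge2$, because the file of a task run in the next step is also present. In the last step, $\mu(t)\ge1$. Thus
$$\sum_{t<L}\max(\mu(t)-2,0)\le\xi N,\qquad\text{where }\ \xi=2-2\tau+S/60.$$

Delay the schedule by $d$ steps, with $d$ uniform on $\{0,\dots,N-1\}$. During the delay, the waiting root occupies one unit. Put $u(t)=\Pr[d>t-L]$. The expected memory in step $t$ is at most
$$\Pr[d>t]+2\Pr[t-L<d\le t]+\xi\ \le\ u(t)+\min(u(t),\tau)+\xi.$$
Let $g(t)$ be the right-hand side for $t<N+L$, and 0 afterwards. Then $g$ is non-increasing and $g(0)\le3+S/60\le S$.

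The function $u$ equals 1 for $L$ steps and then takes the values $(N-1)/N,\dots,1/N,0$. Therefore
$$\begin{aligned}
\frac1N\sum_tg(t)&\le\left(\tau+\frac12\right)+\left(\tau^2+\int_0^1\min(x,\tau)\,dx\right)+(1+\tau)\xi\\
&\le\frac52+2\tau-\frac32\tau^2+\frac S{30}\ \le\ \frac{19}6+\frac S{30}\ \le\ \frac{2S}3.
\end{aligned}$$
The last inequality uses $S\ge5$. ∎

*Proof of Theorem 6.* Write $S=M^*$ and $\gamma=\gamma(S)$. If $S\le2$, the tree is a chain, and its sequential schedule is optimal for both objectives. This suffices once $p\ge3\beta/2$. So assume $S\ge3$. Fix $\varepsilon\in(0,1)$ and a large integer $B$.

**The pieces.** Take the $\theta$-skeleton for $\theta=n/\sqrt p$, and add to it all nodes with $s(v)=S$. By Lemma 1(a), the nodes with $s(v)=S$ form a path from the root. The enlarged skeleton has at most $(\sqrt p+1)h$ nodes. Each remaining piece has at most $\theta$ nodes and optimal peak memory at most $S-1$.

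A piece of $N$ nodes *released* at step $t_0$ follows the schedule of Lemma 3 from that step on, independently of the other pieces. It is *active* in the $2N$ steps starting at $t_0$. In each such step $t$, it *reserves* $g(t-t_0)+\varepsilon S$ units. Its reservations are non-increasing, are at most $2S$, and sum to at most $(\gamma+2\varepsilon)SN$.

**A tentative schedule.** A master follows the canonical traversal. At the start of a step, as long as the top node is the root of a piece and the total reservation for this step is at most $BS$, it pops the node and releases the piece. It then runs the top node if that is a skeleton node, and stalls if it is the root of a piece. The release times do not depend on the random choices. By Lemma 1(b), the master's stack and running task occupy at most $S$ units.

The total reservation never exceeds $(B+2)S$, so at most $A=(B+2)/\varepsilon$ pieces are active in any step. In a stalled step, the reservation exceeds $BS$, so there are at most $(\gamma+2\varepsilon)n/B$ such steps.

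Let $D$ be the number of steps until the master has finished and no piece is active. Using $n\le pC^*$ and $h\le C^*$, we get
$$D\le\frac{(\gamma+2\varepsilon)n}B+(\sqrt p+1)h+2\theta\le\left(\frac{(\gamma+2\varepsilon)p}B+3\sqrt p+1\right)C^*.\tag{2}$$

**Overloads are rare.** Call a step *bad* if the released pieces occupy more than $Z=(B+2+\varepsilon B)S$ units in it. Their memory is a sum of at most $A$ independent variables in $[0,PS]$, with mean at most $(B+2)S$. By Hoeffding's inequality [7], a step is bad with probability at most
$$\exp\left(-\frac{2(\varepsilon BS)^2}{A(PS)^2}\right)=\exp\left(-\frac{2\varepsilon^3B^2}{(B+2)P^2}\right).$$
This is at most $\varepsilon/A$ once $B$ is large enough in terms of $\varepsilon$ alone. Fix an outcome with at most $\varepsilon D/A$ bad steps.

**Removing the overloads.** Let $I$ be a maximal interval of bad steps. A piece is *old* if it is released before $I$, and *new* if it is released during $I$. Between two steps, the *stock* of a released piece is its number of ready, unexecuted tasks.

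The stocks of the old pieces at the start of $I$ sum to at most $Z$, since these files are present in the preceding step. The stocks of the old and new pieces at the end of $I$ also sum to at most $Z$, since these files are present in the following step. If the preceding or following step does not exist, the corresponding sum is zero.

Replace $I$ by three phases. In each, only one piece or the master advances at a time.

1. Each old piece whose final stock is at most its initial stock performs its active steps from $I$.
2. Each remaining old piece does the same.
3. The master performs its operations from $I$ in order. Immediately after each release, the new piece performs all its active steps from $I$.

This respects precedence and leads to the same state as before. In phase 1, every suspended piece holds at most its initial stock. In phases 2 and 3, every suspended piece holds at most its final stock. The advancing piece occupies at most $PS$ units and the master at most $S$. After treating every such interval, the peak memory is therefore at most $Z+(P+1)S=\beta S$, where
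$$\beta=(1+\varepsilon)B+P+3.$$
An interval $I$ is replaced by at most $(A+1)|I|$ steps, so the length is now at most $(1+\varepsilon)D$.

**Returning to $p$ processors.** Split each step with $x>p$ tasks into $\lceil x/p\rceil$ steps. This does not increase the peak memory, and it adds at most $n/p\le C^*$ steps. By (2), the makespan ratio is at most
$$\alpha(p)=(1+\varepsilon)\left(\frac{(\gamma+2\varepsilon)p}B+3\sqrt p+1\right)+1.$$
As $p\to\infty$,
$$\frac{\alpha(p)\,\beta}p\ \longrightarrow\ (1+\varepsilon)(\gamma+2\varepsilon)\left(1+\varepsilon+\frac{P+3}B\right).$$
Choosing $\varepsilon$ small and then $B$ large makes this limit less than $\gamma+\eta$ for both values of $\gamma$. ∎

The unit trees used in Theorem 1 have $M^*=3$. Hence the infimum of the achievable products $\alpha\beta$ is $(2/3+o(1))p$ for the class of unit trees with $M^*\ne4$. For all unit trees, it lies between $2p/3$ and $(3/4+o(1))p$.

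## 6 Conclusion

For weighted trees, the impossibility theorem of [12] extends to an exact description of the achievable ratios on every number of processors. A memory ratio $\beta$ gives precisely the worst-case guarantee of list scheduling on $\min(p,\lfloor\beta\rfloor)$ of the $p$ processors. For unit trees, we determined the order of the worst memory ratio as a function of $n$ for every fixed makespan ratio, and the order of the best product as a function of $p$.

The exact set of achievable pairs for unit trees remains open when $\beta<p$. For the product, the remaining factor of $9/8$ comes only from trees with optimal peak memory 4. Theorems 5 and 6 are existence results, and the constants in Theorem 6 are very large. Practical algorithms with comparable guarantees would be of interest.
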